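# A Short Proof of the Multi-Round Lower Bound for Subadditive Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Assadi (EC 2017) proved that subadditive bidders who write simultaneous messages on a blackboard need either many rounds or very long messages to estimate the optimal welfare of an auction with $m$ items. We give a short, self-contained proof of this theorem, with slightly stronger parameters. For fixed $0<\varepsilon<1$, large $m$, and $1\le r\le\frac{\varepsilon\ln m}{3\ln\ln m}$, any randomized $r$-round protocol that estimates the welfare within a factor $m^{(1-\varepsilon)/(2r+1)}$ with probability at least $2/3$ needs a message of $\exp(m^{\varepsilon/(2r+1)})$ bits. This holds even for XOS bidders.

The simplification comes mainly from a new hard distribution. Each bidder holds a uniformly random labeled tree, and a common path in these trees is hidden by one-time pads. The welfare gap follows from a direct count and holds for every sample. Round elimination then needs only a standard estimate about a single bidder.

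## 1 Introduction

A combinatorial auction distributes a set $M$ of $m$ items among a set $N$ of $n$ bidders. Bidder $i$ has a private valuation $v_i:2^M\to\mathbb R_+$, and the *social welfare* of disjoint bundles $(A_i)_{i\in N}$ is $\sum_i v_i(A_i)$. A valuation can take exponentially many bits to describe, so the bidders cannot afford to announce their inputs. They instead exchange short messages in rounds, all speaking at once in each round.

Dobzinski, Nisan, and Oren [7] asked how the achievable welfare depends on the number of rounds. For subadditive bidders and polynomial communication, they gave an $r$-round protocol with approximation ratio $\widetilde O(r\cdot m^{1/(r+1)})$. They also showed that one round cannot produce an allocation with ratio much better than $m^{1/4}$. Alon, Nisan, Raz, and Weinstein [1] then developed a multi-party round-elimination method, which gave an $\Omega(\log\log n)$ round lower bound for matching markets with short messages.

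Building on that method, Assadi [2, Theorem 2] proved the multi-round lower bound for subadditive bidders, and even for XOS bidders. It states that for $1\le r\le o(\log m/\log\log m)$ and any small constant $\varepsilon>0$, estimating the optimal welfare within a factor $\frac1r\cdot m^{(1-\varepsilon)/(2r+1)}$ in $r$ rounds takes $\exp(m^{\Omega(\varepsilon/r)})$ bits. The proof builds each auction from exponentially many overlapping smaller auctions. Much of its work goes into controlling these overlaps and the correlations among the bidders.

### 1.1 Our Results and Techniques

We reprove Assadi's theorem in full by a simpler argument.

> **Main Result.** Consider randomized $r$-round protocols that estimate the optimal welfare, with success probability at least $2/3$, in auctions with $m$ items and at most $m$ XOS bidders.
>
> 1. For fixed $0<\varepsilon<1$, large $m$, and $1\le r\le\frac{\varepsilon\ln m}{3\ln\ln m}$, approximation ratio $m^{(1-\varepsilon)/(2r+1)}$ requires a message of at least $\exp(m^{\varepsilon/(2r+1)})$ bits.
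> 2. For every $r\ge1$, messages of $\mathrm{poly}(m)$ bits force the ratio to be $\Omega(\frac1r\cdot m^{1/(2r+1)})$. The implied constant depends on the polynomial.

Part 1 contains Theorems 1 and 2 of [2]. Part 2 is the bound announced in the abstract of [2], without the loss of $\varepsilon$ in the formal theorem there. It implies that a polylogarithmic approximation with polynomial communication needs $\Omega(\log m/\log\log m)$ rounds.

Our construction gives each bidder a tree whose branches are indexed by low-degree polynomials. Each internal node carries a table, and each leaf carries a bit. Along one hidden path, the bidders' tables agree except on the graph of the polynomial that continues the path. The shared part of these tables does two jobs. It is a one-time pad that hides the path from each individual bidder. It also forces every bundle that leaves the path to lie almost entirely in a small set of common items.

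This removes four parts of the proof in [2].

- **The probabilistic welfare analysis.** That proof uses a random set family and a random permutation at each level, and bounds the welfare by an induction with Chernoff and union bounds. We count common items once (Lemma 4.2).
- **The change of market between rounds.** There, each elimination step passes to a smaller auction, whose bidders each simulate many others. Here the bidders stay the same, and items do not appear in the communication argument.
- **The information bounds involving several bidders.** That proof shows that information is subadditive across bidders, and that the inputs keep a product structure after conditioning on the first round. We replace each bidder's message distribution separately and add up the errors (Lemma 4.3).
- **The separate base case.** Our induction starts at zero rounds, so it needs no one-round lower bound.

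Several ingredients come from earlier work. Hiding the real input among independent decoys with the same marginal distribution is due to [1]. We also follow [1] in sampling the first round publicly and completing the inputs privately; this is a multi-party form of two-party round elimination [10, 13]. From [2] we keep the planted bit that controls the welfare, the contrast between shared and private items, the use of sets with small intersections, and the scaling of the parameters. Graphs of polynomials are the standard small-intersection family, as in Nisan and Wigderson [11]. Lemma 2.1 is a standard consequence of the average encoding theorem [8], and we include its proof.

### 1.2 Other Related Work

Qiu [12] gives a parameterized version of the one-round distribution of [2] and applies it to dominant-strategy mechanisms. For matching markets with short messages, Braverman and Oshman [4] improved the bound of [1] to $\Omega(\log n/\log\log n)$ rounds. Mehra, Mukhopadhyay, and Shah [9] give a simpler proof of such a bound in the weaker demand-query model. Assadi, Kol, and Zhang [3] extend the method of [1] to players whose inputs overlap. Braverman, Mao, and Weinberg [5] separate estimating the welfare from finding an allocation, for two bidders and one round. We know of no earlier proof of the multi-round theorem for subadditive bidders other than Assadi's.

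## 2 Preliminaries

**Notation.** We write $[p]=\{1,\dots,p\}$, and $\mathrm{dist}(W)$ for the distribution of a random variable $W$. The total variation distance $\|\mu-\nu\|$ is the largest difference between the probabilities that $\mu$ and $\nu$ give to an event. It does not increase when the same randomized map is applied to both distributions. For product distributions it satisfies
$$\Big\|\bigotimes_i\mu_i-\bigotimes_i\nu_i\Big\|\le\sum_i\|\mu_i-\nu_i\|.\tag{1}$$

### 2.1 Combinatorial Auctions

A valuation is *XOS* if it is a maximum of nonnegative additive functions. Every such valuation is *subadditive*, meaning that $v(S\cup T)\le v(S)+v(T)$. We use only *binary XOS* valuations. These have the form $v(S)=\max_{Q\in\mathcal Q}|S\cap Q|$ for a family $\mathcal Q$ of bundles, with $v=0$ if $\mathcal Q$ is empty. We write $\mathsf{sw}$ for the maximum social welfare over all allocations.

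### 2.2 Communication Model

In each round, all bidders simultaneously write binary strings on a blackboard. A bidder's message may depend on her input, the messages of earlier rounds, and public and private randomness. After the last round, a referee with no input computes the output from the blackboard and the public randomness.

The *bandwidth* of a protocol is the maximum length of a single message. A lower bound on bandwidth is therefore also a lower bound on total communication. We take protocols to be defined for every input and every blackboard content. In situations that cannot arise, bidders send the empty string and the referee outputs $0$.

**Approximation guarantee.** For $\alpha\ge1$, a protocol is an *$\alpha$-approximation* if, on every instance, its output lies in $[\mathsf{sw}/\alpha,\mathsf{sw}]$ with probability at least $2/3$. Our proof uses this guarantee only on average over the hard distribution.

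As observed in [2], a protocol that finds an approximate allocation gives such an estimate after one more round, in which the bidders announce the values of their bundles.

### 2.3 Tools from Information Theory

We use the basic properties of entropy $\mathbb H$, mutual information $\mathbb I$, and KL-divergence $\mathbb D$, all measured in bits. We also use Pinsker's inequality, $\|\mu-\nu\|^2\le\frac12\mathbb D(\mu\,\|\,\nu)$; see [6]. They are needed only for the following lemma, which says that fixing one of many independent inputs barely affects a short message.

**Lemma 2.1.** *Let $Z=(Z_1,\dots,Z_p)$ have independent coordinates with finite ranges. Let $W$ be a binary string of length at most $c$ determined by $Z$. Then, for uniform $j\in[p]$ and $z\sim\mathrm{dist}(Z_j)$,*
$$\mathbb E_{j,z}\,\big\|\mathrm{dist}(W\mid Z_j=z)-\mathrm{dist}(W)\big\|\le\sqrt{c/p}.$$

*Proof.* The string $W$ takes at most $2^{c+1}-1\le4^c$ values. By independence and the subadditivity of entropy,
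$$\sum_j\mathbb I(Z_j;W)=\mathbb H(Z)-\sum_j\mathbb H(Z_j\mid W)\le\mathbb I(Z;W)\le\mathbb H(W)\le2c.$$
We have $\mathbb I(Z_j;W)=\mathbb E_z\,\mathbb D\big(\mathrm{dist}(W\mid Z_j=z)\,\|\,\mathrm{dist}(W)\big)$. Pinsker's inequality therefore bounds the expected squared distance by $c/p$, and Jensen's inequality gives the lemma. ∎

## 3 Warm Up: The Construction for Simultaneous Protocols

We first describe the case $r=1$ informally. The proofs in Section 4 do not depend on this section.

Let $k$ be prime. Arrange $k^3$ items in $k$ rows indexed by $\mathbb F_k$, and number the items of each row by $\mathbb Z_{k^2}$. A $k\times k$ table $T$ with entries in $\mathbb Z_{k^2}$ lists up to $k$ items from each row. A polynomial $h$ of degree less than $\ell$ selects a bundle from this table by taking item $T(a,h(a))$ from each row $a$.

Choose a random table $B$, a random polynomial $f$ of degree less than $\ell$, and a random bit $\theta$. Bidder $i\in\mathbb Z_{k^2}$ receives $B$ with $i$ added to every entry on the graph of $f$. She also receives one bit per polynomial, telling her whether she wants its bundle. The bit of $f$ is $\theta$, and the other bits are random.

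The bundles that $f$ selects for the different bidders partition the items, so the welfare is $k^3$ when $\theta=1$. Any other polynomial agrees with $f$ in fewer than $\ell$ rows. In the remaining rows it selects items listed in $B$, and there are at most $k^2$ of those. So the welfare is at most $(1+\ell)k^2$ when $\theta=0$.

A single bidder's input is independent of $f$. She cannot tell which of her $k^\ell$ bits matters, so a short message says little about $\theta$. A second round would reveal $\theta$, since any two bidders' tables determine $f$. To withstand more rounds, we replace each bit by another table with its own bits, and repeat.

## 4 Main Result: A Lower Bound for Multi-Round Protocols

We prove the following tradeoff.

**Theorem 1.** *Let $k$ be prime, let $r,\ell\ge1$ be integers, and let $1\le\alpha<k/(r+\ell)$. Every $r$-round $\alpha$-approximation for auctions with $n=k^{2r}$ binary XOS bidders and $m=k^{2r+1}$ items has bandwidth at least $k^{\ell-10r}$.*

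Two choices of $\ell$ then give the Main Result, which we state formally.

**Theorem 2.** *For all integers $m,r\ge1$ there is an $n\le m$ such that the following hold for auctions with $m$ items and $n$ binary XOS bidders.*

1. *Fix $0<\varepsilon<1$. If $m$ is sufficiently large and $r\le\frac{\varepsilon\ln m}{3\ln\ln m}$, then every $r$-round $m^{(1-\varepsilon)/(2r+1)}$-approximation has bandwidth at least $\exp(m^{\varepsilon/(2r+1)})$.*
2. *For every integer $d\ge1$, every $r$-round $\alpha$-approximation of bandwidth at most $m^d$ has $\alpha\ge\frac{m^{1/(2r+1)}}{(12d+22)\,r}$.*

### 4.1 A Hard Input Distribution for $r$-Round Protocols

Fix $k,r,\ell$ as in Theorem 1, and let $G=\mathbb Z_{k^2}$. The bidders and items are
$$N=G^r,\qquad M=\mathbb F_k\times G^r.$$
A bidder is thus a vector $i=(i_1,\dots,i_r)$.

Let $\mathcal P$ be the set of the $p=k^\ell$ polynomials over $\mathbb F_k$ of degree less than $\ell$. Two distinct members of $\mathcal P$ agree at fewer than $\ell$ points. A *table* is a function $\mathbb F_k\times\mathbb F_k\to G$. For $f\in\mathcal P$, the table $\mathbf 1_f$ has value $1$ at the points $(a,f(a))$ and $0$ elsewhere.

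**Trees.** A *tree of height $0$* is a bit. A *tree of height $t\ge1$* consists of a root table and, for each $h\in\mathcal P$, a tree of height $t-1$ called *child $h$*. In a uniformly random tree, the root table and the $p$ children are independent and uniform.

**Valuations.** In a tree of height $r$, a leaf has an address $(h_r,\dots,h_1)$, where $h_t$ is the child taken at height $t$ on the way down. Let $T_t$ be the table at height $t$ on this path. The *bundle* of the leaf is the set of $k$ items
$$\Big\{\big(a,\;T_1(a,h_1(a)),\dots,T_r(a,h_r(a))\big):a\in\mathbb F_k\Big\}.$$
The tree defines the binary XOS valuation $v(S)=\max_Q|S\cap Q|$, where $Q$ ranges over the bundles of the leaves whose bit is $1$.

> **Distribution $\mathcal D_t$, for $0\le t\le r$.**
>
> **Output:** A bit $\theta$, and a tree $X_i$ of height $t$ for each $i\in N$.
>
> For $t=0$, choose $\theta$ uniformly and set $X_i=\theta$ for all $i$. For $t\ge1$:
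>
> 1. Sample $(\theta,(Y_i)_{i\in N})\sim\mathcal D_{t-1}$.
> 2. Independently choose a uniform polynomial $f_t\in\mathcal P$ and a uniform table $B_t$.
> 3. Let $X_i$ have root table $R_i=B_t+i_t\cdot\mathbf 1_{f_t}$, and let its child $f_t$ be $Y_i$. Choose all other children, for all bidders, independently and uniformly.

The hard auction gives bidder $i$ the valuation $v_i$ defined by her tree in $\mathcal D_r$. We call $(f_r,\dots,f_1)$ the *hidden path*. In bidder $i$'s tree, this path carries the table $B_t+i_t\mathbf 1_{f_t}$ at height $t$ and ends at the bit $\theta$.

**Observation 4.1.** *For each bidder $i$, the tree $X_i$ in $\mathcal D_t$ is uniform. If $t\ge1$, then $R_i$, $f_t$ and $Y_i$ are independent and uniform.*

*Proof.* The case $t=0$ is clear. For $t\ge1$, the tree $Y_i$ is uniform by induction and is independent of $(f_t,B_t)$. Given $f_t$, the table $R_i$ is a fixed shift of $B_t$, so it is uniform. This proves the second statement. The first follows because the other children of $X_i$ are independent and uniform. ∎

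The bit $\theta$ controls the welfare.

**Lemma 4.2.** *For every outcome of $\mathcal D_r$: (i) if $\theta=1$, then $\mathsf{sw}=m$; (ii) if $\theta=0$, then $\mathsf{sw}\le(r+\ell)\,m/k$.*

*Proof.* (i) Let $s(a)=\big(B_t(a,f_t(a))\big)_{t\in[r]}\in G^r$. Bidder $i$'s leaf on the hidden path has bit $1$ and bundle $\{(a,s(a)+i):a\in\mathbb F_k\}$. As $i$ ranges over $G^r$, these bundles partition $M$, which gives welfare $m$. No allocation does better, since $v_i(S)\le|S|$.

(ii) Call an item $(a,z_1,\dots,z_r)$ *common* if $z_t=B_t(a,b)$ for some $t\in[r]$ and $b\in\mathbb F_k$. For fixed $a$ and $t$, at most $k$ of the $k^2$ values of $z_t$ have this form. The set $C$ of common items therefore has size at most $rm/k$.

Consider a leaf $(h_r,\dots,h_1)$ with bit $1$ in bidder $i$'s tree. Since $\theta=0$, it is not the end of the hidden path. Let $t$ be the largest index with $h_t\ne f_t$. The node at height $t$ above this leaf is still on the hidden path, so $T_t=B_t+i_t\mathbf 1_{f_t}$. Whenever $h_t(a)\ne f_t(a)$, we get
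$$T_t(a,h_t(a))=B_t(a,h_t(a)),$$
and so the bundle's item with first coordinate $a$ is common. Hence the bundle has fewer than $\ell$ items outside $C$.

It follows that $v_i(S)\le|S\cap C|+\ell$ for all $i$ and $S$. Summing over the disjoint bundles of an allocation gives $\mathsf{sw}\le|C|+n\ell\le(r+\ell)m/k$. ∎

### 4.2 The Lower Bound for Distribution $\mathcal D_r$

We now show that $\theta$ is hard to find, even when each bidder sees her entire tree.

**Lemma 4.3.** *Let $0\le t\le r$, sample $(\theta,(X_i)_{i\in N})\sim\mathcal D_t$, and give $X_i$ to bidder $i$. Any $t$-round protocol of bandwidth at most $c$ outputs $\theta$ with probability at most $\frac12+tn\sqrt{c/p}$.*

*Proof.* We use induction on $t$. With zero rounds, the output is independent of $\theta$ and is correct with probability at most $1/2$.

Let $t\ge1$, and let $\pi$ be a $t$-round protocol. By fixing the best outcome of its randomness, we may assume that $\pi$ is deterministic. For each bidder $i$, define two distributions of her first message:

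- $\nu_i$ is its distribution on a uniform tree with root table $R_i$.
- $\mu_i$ is its distribution on a uniform tree with root table $R_i$ and with child $f_t$ equal to $Y_i$.

By Observation 4.1, the pair $(f_t,Y_i)$ is uniform given $R_i$. Apply Lemma 2.1 to the $p$ children of a uniform tree with root table $R_i$, and average over $R_i$. This gives
$$\mathbb E\,\|\mu_i-\nu_i\|\le\sqrt{c/p}.\tag{2}$$

Once the first two steps of $\mathcal D_t$ are fixed, the trees $X_i$ are independent. Each is uniform subject to its root table and its child $f_t$. We may therefore generate a run of $\pi$ by sampling each bidder's first message before the rest of her tree.

> **A run of $\pi$ on $\mathcal D_t$.**
>
> (a) Sample $(\theta,(Y_i)_{i\in N})\sim\mathcal D_{t-1}$. Independently sample $f_t$ and $B_t$, which determine the tables $R_i$.
>
> (b) Independently for each $i$, sample $W_i\sim\mu_i$.
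>
> (c) Independently for each $i$, sample $X_i$ uniformly from the trees with root table $R_i$ and child $f_t$ equal to $Y_i$ on which bidder $i$'s first message is $W_i$. If there is no such tree, use the all-zero tree.
>
> (d) Treat $(W_i)_{i\in N}$ as the first round on the blackboard. Run the remaining $t-1$ rounds of $\pi$ on the trees $X_i$, and return its output.

Let $\pi'$ be the same experiment with $\nu_i$ in place of $\mu_i$ in step (b). The fallback in step (c) can occur only in $\pi'$. For each outcome of step (a), the two experiments apply the same randomized map to $(W_i)_{i\in N}$. By (1) and (2), their probabilities of returning $\theta$ differ by at most
$$\mathbb E\sum_{i\in N}\|\mu_i-\nu_i\|\le n\sqrt{c/p}.$$

The experiment $\pi'$ is a randomized $(t-1)$-round protocol for $\mathcal D_{t-1}$, in which bidder $i$ has input $Y_i$. Indeed, $\nu_i$ depends only on $R_i$, so $f_t$, $B_t$ and all the $W_i$ can be drawn with public randomness. Bidder $i$ carries out step (c) using $Y_i$ and private randomness. Only step (d) needs communication, and its bandwidth is at most $c$.

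By induction, $\pi'$ returns $\theta$ with probability at most $\frac12+(t-1)n\sqrt{c/p}$. Adding $n\sqrt{c/p}$ gives the bound for $\pi$. ∎

*Proof of Theorem 1.* Take an $r$-round $\alpha$-approximation of bandwidth $c$, and run it on the valuations given by $\mathcal D_r$. Guess $\theta=1$ exactly when its output exceeds $(r+\ell)m/k$. Since $m/\alpha>(r+\ell)m/k$, Lemma 4.2 shows that this guess is correct with probability at least $2/3$. Lemma 4.3 then gives $rn\sqrt{c/p}\ge1/6$. Therefore
$$c\ge\frac{p}{36r^2n^2}=\frac{k^{\ell-4r}}{36r^2}\ge k^{\ell-10r},$$
where the last step uses $36r^2\le64^r\le k^{6r}$. ∎

It remains to choose the parameters.

*Proof of Theorem 2.* Let $x=m^{1/(2r+1)}$. We may assume $x\ge2$: in Part 1 we will see that $x\ge\ln m$, and Part 2 is trivial for $x<2$ because $\alpha\ge1$. By Bertrand's postulate there is a prime $k$ with $x/2<k\le x$. Set $n=k^{2r}$. A protocol for $m$ items also handles $k^{2r+1}\le m$ items, by adding items of no value, so Theorem 1 applies to it.

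*Part 1.* Let $y=x^\varepsilon$ and $\ell=\lceil y/4\rceil$. Since $2r+1\le3r$, the bound on $r$ gives $x\ge y\ge\ln m$. It follows that $r\le y/(3\ln\ln m)$. For large $m$ we thus have $r\le y/100$ and $k\ge e^{10}$. Then $r+\ell\le y/2$, so
$$\frac{k}{r+\ell}>\frac xy=m^{(1-\varepsilon)/(2r+1)}.$$
By Theorem 1, the bandwidth is at least $k^{\ell-10r}\ge k^{y/10}\ge e^y=\exp(m^{\varepsilon/(2r+1)})$.

*Part 2.* Let $\ell=(6d+10)r$. From $x<2k\le k^2$ we get $m<k^{6r}$. The bandwidth is thus at most $m^d<k^{6dr}=k^{\ell-10r}$, and Theorem 1 forces
$$\alpha\ge\frac{k}{r+\ell}>\frac{x}{(12d+22)\,r}.\qquad∎$$

## 5 Conclusion

Assadi's lower bound follows from two properties of a hidden path. A bundle that leaves the path consists mostly of common items, and a round of short messages can be eliminated at the cost of one level of the tree.

The number of rounds in Lemma 4.3 is exact. If the bidders know the hidden path down to height $t$, two of them who differ in coordinate $t$ can publish their tables at that node, which reveals $f_t$. So $r+1$ rounds with messages of $O(k^2\log k)$ bits suffice to find $\theta$ on $\mathcal D_r$. For $r\ge2$, our argument does not narrow the gap between the exponent $1/(2r+1)$ in the lower bound and the exponent $1/(r+1)$ in the protocol of [7].
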